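# Likelihood Ratio of Redundant Neural Networks under General Noise Models

Claude

*Autonomous unpublished manuscript*

#### Abstract

We determine how the noise model affects the likelihood ratio of a neural network with more hidden units than necessary. The network has one hidden layer of $H$ sigmoidal units with unrestricted weights, and the true function needs $K$ units. Both numbers are fixed. The input is $d$-dimensional, and its density is either slowly changing and light-tailed, or bounded above and below on a convex polytope. Put $J=\lfloor (H-K)/2\rfloor$. Under regularity conditions on the noise, the maximized log likelihood ratio is $(dJ/\lambda_*+o_p(1))\log n$, provided that an explicit exponent $\lambda_*$ is positive and finite. The exponent is $1$ for the Gaussian, binary and Poisson models, and $\nu/(\nu+1)$ for Student noise with $\nu$ degrees of freedom. Consequently, among finitely many widths, BIC with the correct Student likelihood is consistent if $\nu>d/2$, and is inconsistent if $\nu<d/2$ and two redundant units are allowed. For two classes of additive noise with $\lambda_*=0$, and $J\ge1$, the likelihood ratio is asymptotic to the sum of the $dJ$ largest losses. Its order can then be a power of $n$, even for a correctly specified model.

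## 1 Introduction

When a statistical model is larger than necessary, its log likelihood ratio need not stay bounded. Hartigan ([1]) found this in normal mixtures. For neural networks with bounded weights, the ratio is tight under regularity conditions, and BIC finds the number of hidden units ([2], [3]). With unrestricted weights it diverges. Hagiwara, Kuno and Usui ([4]) gave a lower bound of order $\log n$ for least squares, and Hagiwara and Fukumizu ([5]) related upper bounds for Gaussian noise to the size of the weights. Fukumizu ([6]) proved a lower bound of order $\log n$ for a wide class of noise models, with scalar input and at least two redundant units.

The last result suggests that the amount of overfitting belongs to the network alone, like the degrees of freedom in Wilks's theorem. However, it does not give the constant. Its conditions also require the log likelihood to decrease like a power of the network output, which excludes the Student likelihood of robust regression.

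This paper finds the leading term for general noise models, including misspecified additive ones. A pair of redundant units can overfit in two ways. It can select, among about $n^d$ thin slabs, one in which many observations deviate in the same direction. Alternatively, it can interpolate $d$ extreme observations. Under the conditions of Sections 2 and 4, we prove that no network does better, to first order, than the better of these two constructions.

For a correctly specified model, the first construction gains $d\log n$ whatever the noise. The second depends on the tails, and gains $d(1+1/\nu)\log n$ for Student noise. BIC charges $(d+2)\log n$ for the pair, which explains the threshold $\nu=d/2$.

The main difficulty is the upper bound. A robust or classification loss can permit very large values of the network, so an $L^2$ description of the model is insufficient. We use a pointwise inequality instead (Theorem 1). It says that $k$ steep units can produce narrow peaks, of any height, only near $\lfloor k/2\rfloor$ hyperplanes or the facets of the input domain.

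## 2 Multilayer Perceptrons and Noise Models

### 2.1 Preliminaries

A network with $H$ units is a function
$$
\varphi(x;\theta)=\sum_{j=1}^H b_j\,s(v_j(x))+b_0,\qquad v_j(x)=a_j\cdot x+c_j,\quad x\in\mathbb R^d,
$$
where $s(t)=1/(1+e^{-t})$ and $\theta$ ranges over $\mathbb R^{(d+2)H+1}$. The activation $\tanh$ gives the same family. We call $|a_j|$ the *slope* of unit $j$. Since $s(v)=1-s(-v)$, the sign of each $v_j$ can be chosen freely.

The true function $\varphi_0$ has $K\ge0$ units. Its $a_k$ and $b_k$ $(1\le k\le K)$ are nonzero, and its $v_k$ are distinct up to sign. A noise model is a positive function $r(y|u)$, continuous in $u\in\mathbb R$. For i.i.d. observations $(X_i,Y_i)$, the likelihood ratio is
$$
L_n(H)=\sup_\theta\sum_{i=1}^n\log\frac{r(Y_i\,|\,\varphi(X_i;\theta))}{r(Y_i\,|\,\varphi_0(X_i))}.
$$
For $H\ge K$ we write $J=\lfloor(H-K)/2\rfloor$. The law of $X_i$ is $Q$, with density $q$. The following condition is assumed throughout.

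**[Condition on input (IN)]** One of the following holds.

(a) Let $\mathcal X_R$ be the set of $x$ such that $|x|\le R$ and $q(x')\ge q(x)/2>0$ whenever $|x'-x|\le1/R$. Then $Q(\mathcal X_R^c)=O(R^{-k})$ for every $k$.

(b) The law $Q$ is supported on a bounded convex polytope $\Omega$, on which $q$ lies between two positive constants. In this case we put $\mathcal X_R=\Omega$.

Normal distributions and their finite mixtures satisfy (a), and the uniform distribution on a cube satisfies (b). The letters $c,C$ denote positive constants independent of $n,R,\theta$. In both cases $q\le CR^d$ on $\mathcal X_R$, and $q\ge c$ on some ball.

Networks with a bounded number of units form a VC-subgraph class ([7]), and remain so when their values are clipped to an interval. We use three standard consequences ([8], Section 2.6; [9], Theorem 5.1). Here $N(A)$ is the number of $X_i$ in $A$.

- (V1) The sets $\{f\ge t\}$ have at most $(k+1)^C$ traces on any $k$ points.
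- (V2) The vectors of clipped sample values that are bounded coordinatewise in absolute value by $F\in\mathbb R^n$ can be covered by $(C|F|/\delta)^C$ Euclidean balls of radius $\delta\le|F|$.
- (V3) With probability tending to one, $nQ(A)\le2N(A)+C\log n$ for all sets $A=\{|f|\ge t\}$.

### 2.2 Two exponents of a noise model

We consider two sampling schemes.

- In the *correct* scheme, $r(y|\varphi_0(X))$ is the conditional density of $Y$ given $X$, and each $r(\cdot|u)$ is a probability density.
- In the *additive* scheme, $Y=\varphi_0(X)+\varepsilon$ with $\varepsilon$ independent of $X$, and $r(y|u)=e^{-\rho(y-u)}$. The loss $\rho$ need not match the law of $\varepsilon$.

Let $u$ range over a compact interval containing the values of $\varphi_0$. Write $E_u$ for expectation over $Y$ when the true output is $u$, and put
$$
\ell(t)=\log\frac{r(Y|u+t)}{r(Y|u)},\qquad U=\sup_t\ell(t),\qquad \ell_\pm(T)=\sup_{\pm t\ge T}\ell(t).
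$$
A subscript $i$ means that $Y=Y_i$ and $u=\varphi_0(X_i)$. Thus $U_i$ is the gain from fitting observation $i$ perfectly. The ordered values are $U_{(1)}\ge U_{(2)}\ge\cdots$. Define
$$
\lambda_0=\sup\{\lambda\ge0: E_ue^{\lambda\ell(t)}\le1\text{ for all }u,t\},\qquad
\lambda_1=\sup\{\lambda\ge0:\sup_uE_ue^{\lambda U}<\infty\},
$$
and $\lambda_*=\min(\lambda_0,\lambda_1)$. The inequality defining $\lambda_0$ is a pointwise form of the central condition of van Erven et al. ([10]).

**[Conditions on noise model (NM)]** Conditions 1–3 are required uniformly in $u$.

1. For every $T$, there are a constant $C_T$ and a random variable $B_T$ with bounded moments of each order such that, for $|t|,|t'|\le T$,
$$
|\ell(t)-\ell(t')|\le B_T|t-t'|,\qquad |E_u\ell(t)-E_u\ell(t')|\le C_T(|t|+|t'|)|t-t'|.
$$
2. $E_u\min(\ell(t)^2,1)\ge c\min(t^2,1)$ for all $t$.
3. $e^{\ell_\pm(T)}-e^{\ell(\pm T)}\to0$ in probability as $T\to\infty$.
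4. If $\lambda_1<\lambda_0$, then $t^{-1}\log\operatorname{Prob}(U_1>t)\to-\lambda_1$ as $t\to\infty$.

In the correct scheme $E_ue^{\ell(t)}=1$, so condition 2 and Jensen's inequality give $\lambda_0=1$.

The conditions hold for the Gaussian, Laplace, Student, binary logistic and log-linear Poisson models. In each, one can take $B_T=C_T$ or $C_T(1+|Y|)$, and $E_u\ell$ has a locally Lipschitz derivative vanishing at $0$. The Fisher information is positive, and $e^{\ell(t)}$ has limits at $\pm\infty$ which are not identically $1$.

For the three exponential families, Chernoff's bound gives $\operatorname{Prob}(U>t)\le2e^{-t}$ for every $u$. For the standard Laplace model, $U=|\varepsilon|$. Hence $\lambda_*=1$ in these four models. For the Student model,
$$
U=\frac{\nu+1}{2}\log\Big(1+\frac{\varepsilon^2}{\nu}\Big),\qquad \operatorname{Prob}(U>t)\asymp e^{-\nu t/(\nu+1)},\qquad \lambda_*=\frac{\nu}{\nu+1}.
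$$

For least squares, $\rho(t)=t^2/2$, the conditions hold for every centred, nondegenerate, sub-Gaussian $\varepsilon$. Here $1/\lambda_*$ is the least $\sigma^2$ such that $Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all $t$.

## 3 Peaks of Multilayer Perceptrons

### 3.1 Location of the peaks

Fix $A>0$. A unit $s(v)$ is *regular* on a set if $v\le A$ throughout the set, or $v\ge-A$ throughout it. The constants in the next two lemmas depend only on $m,d,A$.

The first lemma is a form of the pointwise Remez inequality for exponential sums of Borwein and Erdélyi ([11]). The recurrence argument is borrowed from work on sparse Fourier signals ([12]).

**Lemma 1.** *Let $M$ be a convex body symmetric about $x$. Let $g$ be a network with at most $m$ units, all regular on $M$, or a directional derivative of such a network. Then*
$$
\operatorname{vol}\{x'\in M:|g(x')|\ge c|g(x)|\}\ge c\operatorname{vol}M .
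$$

*Proof.* Choose the signs so that $v_j\le A$ on $M$. The product $\prod_j(1+e^{v_j})^2$ lies between $1$ and $C$ on $M$. Multiplying $g$ by it gives a linear combination $P$ of at most $N=3^m$ exponentials of affine functions.

For fixed $z$, the sequence $P(x+iz)$, $i\in\mathbb Z$, satisfies a nontrivial linear recurrence of order $N$. Shift the recurrence so that its largest coefficient multiplies $P(x)$. This gives
$$
|P(x)|\le\sum_{0<|i|\le N}|P(x+iz)|.
$$
Thus every $z\in(M-x)/N$ has an index $i$ with $0<|i|\le N$ and $|g(x+iz)|\ge c|g(x)|$. One index serves at least a fraction $1/(2N)$ of these $z$, and $z\mapsto x+iz$ does not decrease volume. ∎

The second lemma says that regular units cannot conceal a jump.

**Lemma 2.** *There is $\eta>0$ with the following property. Let $g$ be a network on $\mathbb R$ with at most $m$ units, all regular on $[-1,1]$, and let $a\ge1/\eta$. If $|g(\tau)+b\,s(a\tau)|\le1$ on $[-1,1]$ outside a set of length $\eta$, then $|b|\le9$.*

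*Proof.* For small $\eta$, Lemma 1 gives $|g|\le C(1+|b|)$ on $[-\frac12,\frac12]$. By Rolle's theorem, a nonzero real exponential sum with $N$ terms has fewer than $N$ zeros. Hence $g$ has boundedly many intervals of monotonicity, and $\int_{-1/2}^{1/2}|g'|\le C(1+|b|)$. Lemma 1 applied to $g'$ now gives $|g'|\le C(1+|b|)$ on $[-\frac14,\frac14]$.

Choose $\tau_\pm$ outside the exceptional set with $\sqrt\eta\le\pm\tau_\pm\le2\sqrt\eta$. Then $s(a\tau_+)-s(a\tau_-)\ge\frac12$, so that
$$
|b|/2\le2+C\sqrt\eta\,(1+|b|).
$$
It suffices to take $C\sqrt\eta\le\frac14$. ∎

For a hyperplane $h$, let $e_h$ be a unit normal and $w_h$ the corresponding signed distance function. Given a finite set $\mathcal T$ of hyperplanes, put
$$
M(x)=\{z:|z|\le1,\ |e_h\cdot z|\le\operatorname{dist}(x,h)\text{ for all }h\in\mathcal T\cup\mathcal F\}.
$$
Here $\mathcal F$ is empty in case (a), and consists of the facet hyperplanes of $\Omega$ in case (b).

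**Theorem 1.** *Assume [IN] and fix $m$. There are $c,C>0$ such that the following holds for $R\ge C$. Let $f$ be a network with at most $m$ units, at most $k$ of which have slope greater than $R$. Then there is a set $\mathcal T$ of at most $\lfloor k/2\rfloor$ hyperplanes such that*
$$
Q\{|f|\ge c|f(x)|\}\ge R^{-C}q(x)\operatorname{vol}M(x)\qquad\text{for all }x\in\mathcal X_R. \tag{1}
$$

*Proof.* Call a unit *steep* if its slope exceeds $R$, and write $h_j=\{v_j=0\}$, $w_j=w_{h_j}$, $e_j=e_{h_j}$. The set $\mathcal T$ is chosen below, independently of $x$.

Let $E$ be the set where $|f|>1$, taken within the ball $B(x,1/R)$ in case (a) and within $\Omega$ in case (b). On these domains $q\ge cq(x)$. By rescaling $f$, it suffices to prove that
$$
\operatorname{vol}E<R^{-3d-1}\operatorname{vol}M(x) \tag{2}
$$
implies $|f(x)|\le C$.

Put $M'=x+R^{-3}M(x)$ and $A=3m$. We will show that every unit $j$ which is not regular on $M'$ has $|b_j|\le9$. After these units are deleted, the network is bounded by $1+9m$ on $M'\setminus E$. Since $\operatorname{vol}E<R^{-1}\operatorname{vol}M'$, Lemma 1 then bounds its value at $x$, and the theorem follows.

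Fix such a unit $j$. It is steep, $h_j$ meets $M'$, and $v_j$ varies by more than $6m$ on $M'$. By Lemma 2, it is enough to find a segment centred on $h_j$ such that

$(*)$ all other units are regular on it, $v_j$ varies on it by at least $cR$, and $E$ occupies a fraction at most $C/R$ of it.

The segment must lie in the domain used to define $E$.

*Case (a).* Use the metric
$$
D(h,h')=\min_\pm\sup_{|x'|\le2R}|w_h(x')\pm w_{h'}(x')|.
$$
Order the pairs of steep units by the distance between their hyperplanes, breaking ties arbitrarily. Let each steep unit point to its partner in the first pair containing it. Following the pointers leads, through nonincreasing distances, to two units pointing at each other. Such pairs are disjoint. Let $\mathcal T$ contain one hyperplane from each.

Let $\delta$ be the minimum of $1$ and the distances from $h_j$ to the hyperplanes of the other steep units. We claim that
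$$
\operatorname{vol}M(x)\le C\delta,\qquad |a_j|\delta\ge R^3. \tag{3}
$$
This is immediate if $\delta=1$. Otherwise some $h\in\mathcal T$ has $D(h_j,h)\le m\delta$. A point of $h_j\cap M'$ is within $m\delta$ of $h$, and is at least $\operatorname{dist}(x,h)/2$ away from $h$. Hence $\operatorname{dist}(x,h)\le2m\delta$, which gives the first inequality. It also gives $|e_j\cdot z|\le3m\delta$ for $z\in M(x)$. Thus $v_j$ varies by at most $6m|a_j|\delta R^{-3}$ on $M'$, which gives the second.

Let $\Delta$ be the disc in $h_j$ of radius $1/(2R)$ centred at a point of $h_j\cap M'$. When $d=1$ it is a point. For another steep unit $l$, put $\omega=\sup_\Delta|w_l|$. The component of $e_l$ parallel to $h_j$ has length at most $2R\omega$, so also $1-|e_l\cdot e_j|\le2R\omega$. Therefore
$$
\delta\le D(h_j,h_l)\le CR^2\omega .
$$
The affine function $w_l$ has absolute value below $\eta\omega$ on at most a fraction $C\eta$ of $\Delta$. Consequently, for at least half of the points of $\Delta$, the normal segment of half-length $c\delta R^{-2}$ meets no other steep hyperplane.

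These segments lie in $B(x,1/R)$, and all units other than $j$ are regular on them. By (2), (3) and Fubini's theorem, $E$ occupies a fraction at most $CR^{d+1}\operatorname{vol}E/\delta\le C/R$ of one of them. By (3), that segment satisfies $(*)$.

*Case (b).* Let $D(h,h')$ now be the volume in $\Omega$ of the symmetric difference of half-spaces bounded by $h$ and $h'$, minimized over the choice of sides. Adjoin a hyperplane $h_0$ that misses $\Omega$. Define the pointers as before, allowing units to point to $h_0$, and let $\mathcal T$ contain one hyperplane from each mutual pair of units. If $\delta$ is the distance from $h_j$ to its partner, some $h\in\mathcal T\cup\{h_0\}$ has $D(h_j,h)\le m\delta$.

Put
$$
W=\max_{z\in M(x)}|e_j\cdot z|,\qquad S=\{x'\in\Omega:|w_j(x')|\le2W\}.
$$
Then $S$ contains $x+M(x)$, on which $w_j$ takes both values $\pm W/2$. By John's theorem, there are affine coordinates in which $S$ contains the unit ball and lies in the ball of radius $d$. Use these coordinates, and their signed distances, from now on.

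The set $x+M(x)$ has points at distance at least $c$ on each side of $h_j$. By convexity, $S$ contains a ball of radius $c$ centred on $h_j$, and $|x'|\le C(1+|w_j(x')|)$ on $\Omega$. Let $\Delta\subset h_j$ be the concentric disc with half the radius of that ball. For a hyperplane $h'$, put $\omega(h')=\sup_\Delta|w_{h'}|$. We need two observations.

First, for a suitable sign, $|w_{h'}\pm w_j|\le C\omega(h')(1+|w_j|)$ on $\Omega$. If $\omega(h')$ is small, it follows that $D(h_j,h')\le C\omega(h')\operatorname{vol}S$, and that $h'$ strictly separates two points of $x+M(x)$.

Second, $D(h_j,h')\ge c\min(\omega(h'),1)^d\operatorname{vol}S$. Indeed, some ball of radius $c\min(\omega(h'),1)$ centred on $\Delta$ lies in $S$ and misses $h'$, and $h_j$ bisects it.

The hyperplane $h$ does not strictly separate points of $x+M(x)$. The observations give, in turn, $\omega(h)\ge c$, $\delta\ge c\operatorname{vol}S$, and $\omega(h_l)\ge c$ for every other steep unit $l$. Thus at least half of the normal segments through $\Delta$ of half-length $cR^{-2}$ meet no other steep hyperplane.

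In the new coordinates, unit $j$ has slope at least $cR^3$, and the non-steep units have slope at most $CR$. By (2), $\operatorname{vol}E/\operatorname{vol}S\le R^{-3d-1}$. Fubini's theorem again gives a segment satisfying $(*)$. ∎

### 3.2 Covering numbers near the true function

Fix a sequence $R=R_n=n^{o(1)}$ that grows faster than every power of $\log n$ and satisfies $nQ(\mathcal X_R^c)\to0$. This is possible by [IN].

For fixed $T\ge1$, write $f=\varphi(\cdot\,;\theta)-\varphi_0$, and let $g(\theta)\in\mathbb R^n$ be the vector of the values $f(X_i)$ clipped to $[-T,T]$. Its *pattern* records which coordinates equal $T$ and which equal $-T$. A *$\delta$-net* of a set of such vectors is a subset that contains, for each vector of the set, one with the same pattern within Euclidean distance $\delta$. By (V1) and (V2), every set of such vectors has an $n^{-2}$-net of size at most $n^C$.

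**Proposition 1.** *Let $H\ge K$ and $\mathcal G=\{g(\theta):|g(\theta)|^2\le R\}$. There is a constant $V$, depending only on $d,H,K$, such that for every $\eta>0$, with probability tending to one, $\mathcal G$ has an $n^{-\eta}$-net of size at most $n^{dJ+V\eta}$.*

*Proof.* By (V3), every $g(\theta)\in\mathcal G$ satisfies
$$
nQ\{|f|\ge t\}\le CR/t^2\qquad(0<t\le T). \tag{4}
$$
By Lemma 3 in the Appendix, at least $K$ units of $\varphi$ then have bounded slope. Hence $f$ has at most $H-K$ steep units, and Theorem 1 provides at most $J$ hyperplanes. Those that miss $B(0,2R)$ can be discarded without changing $M(x)$.

Approximate each remaining hyperplane by a member of a fixed grid of size $(CRn)^d$, so that the signed distances differ by at most $1/n$ on $B(0,R)$. There are $n^{dJ+o(1)}$ possible grid tuples.

For each tuple, partition $\mathcal X_R\cap\{q\ge n^{-2}\}$ as follows. The cell $P_0$ consists of the points within $2/n$ of a hyperplane of the tuple or of $\mathcal F$. The other points are classified by the dyadic sizes of $q(x)$ and of their distances to these hyperplanes. There are at most $R$ cells. With probability tending to one, all $X_i$ lie in the partitioned set. By Chernoff's bound, we may also assume $N(P)\le2nQ(P)+R$ for all cells of all the partitions.

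Let $x,x'$ lie in one cell $P\ne P_0$. For $h\in\mathcal T\cup\mathcal F$,
$$
|e_h\cdot(x'-x)|\le\operatorname{dist}(x',h)+\operatorname{dist}(x,h)\le C\operatorname{dist}(x,h).
$$
Thus $P\subset x+CR\,M(x)$, and $Q(P)\le CR^dq(x)\operatorname{vol}M(x)$. Combining (1) at $x=X_i$ with (4) at $t=c|g_i|$ gives
$$
nQ(P)\,g_i^2\le R^C\qquad(X_i\in P).
$$
This also holds for $P_0$, because $nQ(P_0)\le R^C$.

Therefore $|g_i|\le F_i$, where $F_i^2=R^C/N(P)$ for $X_i\in P$. The vector $F$ depends on $\theta$ only through the grid tuple, and $|F|^2\le R^{C+1}$. At most $|F|^2$ coordinates can be clipped, so (V1) allows only $n^{o(1)}$ patterns for each $F$. Applying (V2) for each tuple and pattern completes the proof. ∎

## 4 Likelihood Ratio of Multilayer Perceptrons

### 4.1 The coefficient of $\log n$

**Theorem 2.** *Assume [IN], [NM] and $0<\lambda_*<\infty$, in either sampling scheme. For every fixed $H\ge K$,*
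$$
\frac{L_n(H)}{\log n}\longrightarrow\frac{d}{\lambda_*}\Big\lfloor\frac{H-K}{2}\Big\rfloor\qquad\text{in probability.}
$$

*Remark.* The limit is $dJ$ for the Gaussian, Laplace, binary and Poisson models, and $dJ(1+1/\nu)$ for the Student model. For $H=K+1$ the theorem says only that $L_n(H)=o_p(\log n)$.

The theorem determines the critical penalty for selecting the width.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $\bar H\ge K$ and $\gamma>0$. Let $\hat H$ maximize $L_n(H)-\gamma H\log n$ over $0\le H\le\bar H$. With probability tending to one,*
$$
\hat H=K\quad\text{if }\gamma>\frac d{2\lambda_*},\qquad\quad
\hat H=K+2\Big\lfloor\frac{\bar H-K}2\Big\rfloor\quad\text{if }\gamma<\frac d{2\lambda_*}.
$$

BIC corresponds to $\gamma=(d+2)/2$. For the Student model it is therefore consistent if $\nu>d/2$, and it selects every available pair of redundant units if $\nu<d/2$. With $\nu=4$, this happens from nine inputs onward.

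For a correctly specified model, a bound on the network output removes the dependence on the noise.

**Corollary 2.** *In the correct scheme, assume [IN] and conditions 1 and 2 of [NM]. Restrict the supremum defining $L_n(H)$ to networks with $\sup_x|\varphi(x;\theta)|\le B$, where $B>\sup_x|\varphi_0(x)|$. Then $L_n(H)/\log n\to dJ$ in probability for every fixed $H\ge K$.*

*Proof of Theorem 2.* The proof has four parts.

**(a) Exponential moments.** Let $0<\lambda<\lambda'<\lambda_*$ and $\kappa=\lambda/\lambda'$. For all real $z$,
$$
1-\kappa+\kappa e^{\lambda'z}-e^{\lambda z}\ge c\min(z^2,1).
$$
By condition 2 and the definition of $\lambda_0$, it follows that
$$
E_ue^{\lambda\ell(t)}\le1-c\min(t^2,1). \tag{5}
$$
The variables $e^{\lambda U}$ are uniformly integrable. Condition 3 therefore gives $E_ue^{\lambda\ell_\pm(T)}\le1-c/2$ for some large $T$.

Fix this $T$. Define $\bar\ell(t)=\ell(t)$ for $|t|<T$ and $\bar\ell(\pm T)=\ell_\pm(T)$, and put $\Lambda(g)=\sum_i\bar\ell_i(g_i)$. The log likelihood ratio at $\theta$ is at most $\Lambda(g(\theta))$. For each fixed $g\in[-T,T]^n$,
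$$
E\big[e^{\lambda\Lambda(g)}\mid X_1,\dots,X_n\big]\le e^{-c|g|^2}. \tag{6}
$$

**(b) Upper bound.** We condition on the inputs, so that the nets are fixed. Replacing a vector by its neighbour in an $n^{-2}$-net changes $\Lambda$ by at most $n^{-2}\sum_iB_{T,i}=o_p(1)$. Markov's inequality, (6) and a union bound show that, with probability tending to one,
$$
\lambda\Lambda(g(\theta))+c|g(\theta)|^2\le C\log n\qquad\text{for all }\theta. \tag{7}
$$
Since $L_n(H)\ge0$, only vectors in $\mathcal G$ matter.

Take an $n^{-2}$-net $\mathcal N$ of $\mathcal G$ of size at most $n^C$, and an $n^{-\eta}$-net $\mathcal N_0$ as in Proposition 1. By (6), with probability tending to one,
$$
\max_{\mathcal N_0}\Lambda\le\lambda^{-1}\big(dJ+(V+1)\eta\big)\log n. \tag{8}
$$

Let $g\in\mathcal N$, and let $g'\in\mathcal N_0$ be its neighbour. The clipped coordinates cancel in $\Lambda(g)-\Lambda(g')$. By condition 1, the mean of this difference is at most $C(|g|+|g'|)|g-g'|=o(1)$.

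Multiply its $i$th term by the indicator of $B_{T,i}\le n^{\eta/2}$. Since $B_T$ has all moments, this changes the mean by $o(1)$, and with probability tending to one it changes no term. The squares of the bounds on the new terms sum to at most $n^{-\eta}$. By Hoeffding's inequality, their sum exceeds its mean by $1$ with probability at most $e^{-n^\eta/2}$.

A union bound over $\mathcal N$ gives $L_n(H)\le\max_{\mathcal N_0}\Lambda+2$ with probability tending to one. Letting $\eta\downarrow0$ and $\lambda\uparrow\lambda_*$ in (8) proves the upper bound.

**(c) Interpolation of extreme observations.** Almost surely the inputs are in general position. Thus any $d$ of them determine a hyperplane $h$ containing no other input. For an affine function $v$ and $a\to\infty$, the two-unit network
$$
b\{s(aw_h+v)-s(aw_h)\}
$$
tends to $b\{s(v)-\frac12\}$ on $h$ and to $0$ elsewhere. The values of $v$ at the $d$ points can be prescribed. Taking $b$ large, so can the values of the limit. Adding $J$ such pairs to $\varphi_0$ gives, almost surely,
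$$
L_n(H)\ge U_{(1)}+\dots+U_{(dJ)}. \tag{9}
$$
If $\lambda_1<\lambda_0$, condition 4 gives $U_{(k)}/\log n\to1/\lambda_1$ in probability for each fixed $k$. This proves the lower bound in that case.

**(d) Selection of slabs.** Suppose that $\lambda_*=\lambda_0$. Fix $\lambda>\lambda_0$ and $0<\eta<\frac14$. There are $t$ and $C_1$ such that
$$
\inf_uE_ue^{\lambda\min(\ell(t),C_1)}>1. \tag{10}
$$
In the additive scheme this follows from the definition of $\lambda_0$ and monotone convergence. In the correct scheme any $t\ne0$ works. The expectation is then lower semicontinuous in $u$ and increases with $C_1$ to a limit greater than $1$, so compactness applies.

Put
$$
\xi=\lambda\min(\ell(t),C_1)-\log E_ue^{\lambda\min(\ell(t),C_1)} .
$$
Then $\xi\le\lambda\ell(t)$, $\xi\le C$ and $E_ue^\xi=1$. The function $k(u)=E_u[\xi e^\xi]$ is bounded above. It is also bounded away from zero. Otherwise, by Pinsker's inequality and (10), $\ell(t)$ would exceed a positive constant with probability arbitrarily close to one, contradicting $\lambda_0>0$.

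Choose points $x_1,\dots,x_J$ with distinct first coordinates inside a ball on which $q\ge c$. Fix $l$, and draw a random hyperplane $h=\{x:e\cdot(x-x_l)=\tau\}$. Here $e$ is uniform on the spherical cap of radius $R^{-2}$ about the first coordinate vector, and $\tau$ is independent and uniform on $[-R^{-2},R^{-2}]$. Let
$$
S_h=\{x\in\mathcal X_R:\operatorname{dist}(x,h)\le\omega_h\},\qquad
n\int_{S_h}k(\varphi_0)\,dQ=(d-2\eta)\log n,
$$
where the second equation defines $\omega_h$. We have $\omega_h\le C(\log n)/n$.

Put $Z_h=\sum_i\xi_i1_{S_h}(X_i)$. Then $Ee^{Z_h}=1$. Under the probability with density $e^{Z_h}$, the variable $Z_h$ has mean $(d-2\eta)\log n$ and variance $O(\log n)$. Hence
$$
W_h=e^{Z_h}\,1\{|Z_h-(d-2\eta)\log n|\le\eta\log n\}
$$
satisfies $EW_h\to1$ uniformly in $h$. Moreover,
$$
E[W_hW_{h'}]\le\min\big\{n^{d-\eta},\ \exp(CnQ(S_h\cap S_{h'}))\big\}. \tag{11}
$$

Let $h,h'$ be independent and $\delta=n^{-1+\eta/(2d)}$. The event $|e-e'|+|\tau-\tau'|<\delta$ has probability at most $R^C\delta^d$. By the first bound in (11), it contributes $o(1)$ to the average of $E[W_hW_{h'}]$. Outside this event, either the slabs are disjoint or $|e-e'|\ge c\delta/R$. In both cases,
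$$
Q(S_h\cap S_{h'})\le R^Cn^{-2}\delta^{-1}=o(1/n).
$$

Thus the average of $W_h$ over $h$ has mean tending to $1$ and second moment at most $1+o(1)$. It is positive with probability tending to one. On that event, some $h$ satisfies
$$
\sum_{X_i\in S_h}\ell_i(t)\ge\lambda^{-1}(d-3\eta)\log n .
$$

For large $n$, the slabs obtained for different $l$ are disjoint, and with probability tending to one all inputs lie in $\mathcal X_R$. The indicator of a slab is a pointwise limit of differences of two units, with values in $[0,1]$. Therefore $L_n(H)\ge J\lambda^{-1}(d-3\eta)\log n$ with probability tending to one. Let $\eta\downarrow0$ and $\lambda\downarrow\lambda_0$. ∎

*Proof of Corollary 1.* For $H<K$, Lemma 3 and the uniform law of large numbers for VC classes give $|g(\theta)|^2\ge cn$ for all $\theta$, with probability tending to one. Inequality (7) also holds for such $H$, and gives $L_n(H)\le-cn$. For $H\ge K$, Theorem 2 shows that the criterion divided by $\log n$ converges to $d\lambda_*^{-1}\lfloor(H-K)/2\rfloor-\gamma H$. This function has the stated unique maximizer. ∎

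*Proof of Corollary 2.* Take $T>\max(2B,1)$, so that no coordinate is clipped. Inequality (5) holds for every $0<\lambda<1$, by taking $\lambda'=1$. Hence (6) holds and part (b) applies. For the lower bound, use part (d) with $t\ne0$ and $J|t|\le B-\sup|\varphi_0|$. ∎

### 4.2 Larger orders

When $U$ has no exponential moment, the order $\log n$ can fail. The lower bound (9) is nevertheless sharp for the following two classes of tails.

**Theorem 3.** *Assume [IN] and the additive scheme, and fix $H\ge K+2$. Suppose that $\inf\rho=0$, so that $U=\rho(\varepsilon)$, and that $\rho(t)\to\infty$ as $|t|\to\infty$. Suppose also that for every $T$ there is $c_T>0$ with $E\ell(t)\le-c_Tt^2$ on $[-T,T]$. Assume one of the following, with $A>0$.*

*(i) $\log\operatorname{Prob}(U>t)\sim-At^\beta$ for some $0<\beta<1$, and condition 1 of [NM] holds.*

*(ii) $\operatorname{Prob}(U>t)\sim At^{-\alpha}$ for some $\alpha>1$, and the Lipschitz constants $B_T$ have a finite moment of some order $p$ with $p\ge2$ and $p>\alpha$.*

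*Then*
$$
L_n(H)=(1+o_p(1))\,(U_{(1)}+\dots+U_{(dJ)}).
$$
*In case (i) this equals $(dJ+o_p(1))(A^{-1}\log n)^{1/\beta}$. In case (ii),*
$$
(An)^{-1/\alpha}L_n(H)\longrightarrow\sum_{k=1}^{dJ}\Gamma_k^{-1/\alpha}\qquad\text{in law},
$$
*where $\Gamma_1<\Gamma_2<\cdots$ are the points of a Poisson process of rate one on $(0,\infty)$.*

*Remark.* Least squares with standard Laplace noise gives $L_n(H)\sim\frac12dJ(\log n)^2$. Least squares with Student noise and $\nu>2$ gives the order $n^{2/\nu}$. Case (ii) also covers the correct likelihood for the density proportional to $(e+|y|)^{-1}\{\log(e+|y|)\}^{-\alpha-1}$. Thus every order $n^{1/\alpha}$ with $\alpha>1$ occurs in a correctly specified model.

*Proof.* The assertions about $U_{(k)}$ are the usual limits of upper order statistics. By (9), only the upper bound is needed.

Redefine $\bar\ell(\pm T)=\max(\ell_\pm(T),-T)$. This decreases to $-\infty$ as $T\to\infty$ and is bounded above by the integrable variable $U$. We can therefore fix $T$ with $E\bar\ell(\pm T)\le-1$. In each case we choose a level $\tau=\tau_n$ and an exponent $\lambda=\lambda_n\to0$ such that, for large $n$,
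$$
Ee^{\lambda\min(\bar\ell(t),\tau)}\le1-c\lambda t^2\qquad(|t|\le T). \tag{12}
$$
Put $\Lambda_\tau(g)=\sum_i\min(\bar\ell_i(g_i),\tau)$. The argument for (7) then gives, with probability tending to one,
$$
\Lambda_\tau(g(\theta))+c|g(\theta)|^2\le C\lambda^{-1}\log n\qquad\text{for all }\theta. \tag{13}
$$

*Case (i).* For small $\eta>0$, take
$$
\tau=(1+\eta)(A^{-1}\log n)^{1/\beta},\qquad\lambda=(1-\eta)A\tau^{\beta-1}.
$$
Then $\lambda\min(U,\tau)\le(1-\eta)AU^\beta$, and $e^{(1-\eta)AU^\beta}$ has a finite moment of some order greater than one. Also $|\bar\ell(t)|\le|t|(B_T+U+1)$. Hölder's inequality and $e^z\le1+z+z^2e^{\max(z,0)}$ give (12).

With probability tending to one, all $U_i\le\tau$, so $\Lambda_\tau=\Lambda$. By (13), only vectors in $\mathcal G$ matter. Part (b) of the preceding proof gives
$$
L_n(H)\le\lambda^{-1}(dJ+(V+1)\eta)\log n+2
$$
with probability tending to one. Letting $\eta\downarrow0$ proves the assertion.

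*Case (ii).* Take $\tau=n^{(1-\eta)/\alpha}$ and $\lambda=1/\tau$, with $\eta>0$ sufficiently small. For $|t|<T$, (12) follows from $e^z\le1+z+z^2$ for $z\le1$. For $t=\pm T$, it follows by dominated convergence, using $|e^z-1|\le2|z|$ for $z\le1$.

Call observation $i$ *extreme* if $U_i>\tau$. The expected number of extreme observations is $O(n^\eta)$. Given which observations are extreme, their inputs are i.i.d. with law $Q$. All statements below hold with probability tending to one.

Since $p>\alpha$, we have $T\max_iB_{T,i}<\tau$. Hence
$$
\Lambda(g(\theta))\le\Lambda_\tau(g(\theta))+\sum_{i\text{ extreme},\ |f(X_i)|\ge T}U_i. \tag{14}
$$
The sum of all extreme $U_i$ has mean $O(n^{1/\alpha+\eta})$. Put $\gamma=(1-1/\alpha)/2$ and require $\eta<\gamma/2$. By (13) and (14), every $\theta$ with nonnegative log likelihood ratio has $|g(\theta)|^2\le n^{1-\gamma}$.

For such $\theta$, (V3) gives $Q\{|f|\ge t\}=O(n^{-\gamma})$ for each fixed $t>0$. Lemma 3 and Theorem 1 therefore provide a set $\mathcal T$ of at most $J$ hyperplanes. All extreme observations have $q(X_i)\ge n^{-\gamma/2}$. The body $M(x)$ contains a ball whose radius is the minimum of $1$ and the distances from $x$ to the hyperplanes of $\mathcal T\cup\mathcal F$. Thus (1) shows that every input occurring in the sum in (14) lies within $\delta=n^{-\gamma/(3d)}$ of one of these hyperplanes.

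If $d+1$ points of $\mathcal X_R$ lie within $\delta$ of a common hyperplane, their simplex has volume at most $R^C\delta$. One of the points is then within $R^C\delta^{1/d}$ of the affine hull of the preceding ones. For independent inputs this has probability at most $R^C\delta^{1/d}$.

Choose $\eta(d+1)<\gamma/(3d^2)$. A union bound shows that no hyperplane is within $\delta$ of $d+1$ extreme inputs, and that no extreme input is within $\delta$ of a facet hyperplane. The sum in (14) therefore has at most $dJ$ terms. By (13),
$$
L_n(H)\le U_{(1)}+\dots+U_{(dJ)}+C\tau\log n,
$$
and $\tau\log n=o(n^{1/\alpha})$. ∎

The closest precedents for the dependence on the noise concern step functions of one variable. Part (d) of the proof of Theorem 2 is a version for slabs of the Erdős–Rényi law ([13]), proved by the standard truncated second moment method. Kabluchko and Wang ([14]) describe how the largest standardized increment of a random walk depends on the law of its steps. Mikosch and Račkauskas ([15]) show, for regularly varying steps, when a single step determines the largest normalized increment. Yao ([16]) proves the consistency of a Schwarz criterion for Gaussian change points.

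In those problems the fitted functions are constant on intervals. Sigmoidal units with unrestricted weights can also interpolate several points and cancel one another to high order. Theorem 1 controls these effects in every dimension, without reference to the loss.

## 5 Conclusion

Under the stated conditions, the leading term of the likelihood ratio separates into a geometric factor $d\lfloor(H-K)/2\rfloor$ and a factor determined by the noise and the loss, except for Pareto tails of the loss, where the geometric factor counts the terms of a random limit. For correctly specified models the coefficient of $\log n$ is universal when the network output is bounded or $\lambda_1\ge1$. For heavier tails, redundant units gain more by interpolating outliers, and this can make BIC inconsistent.

The results concern a fixed number of units and a fixed noise model with no estimated nuisance parameter. Lower order terms are not determined. In particular, the behaviour of BIC at $\nu=d/2$ is not decided here.

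## A Lemma used in the proofs of Theorems 2 and 3

The following lemma says that steep units cannot replace the true ones. Identifying units by their complex poles, as in its last step, is a known device ([17]).

**Lemma 3.** *For every $H$ there is $\eta_0\in(0,1)$ with the following property. If a network $\varphi$ with $H$ units satisfies $Q\{|\varphi-\varphi_0|\ge\eta_0\}\le\eta_0$, then at least $K$ of its units have slope at most $1/\eta_0$.*

*Proof.* Suppose not. Passing to a subsequence, there are networks $\varphi_n\to\varphi_0$ almost everywhere on a ball, in which $K'<K$ units have bounded slopes and the other slopes tend to infinity. We may assume that the directions of the latter converge.

Choose a line through the ball such that the convergence holds almost everywhere on its intersection with the ball. We may require that the line is not orthogonal to any limiting direction or true $a_k$, and that the true $v_k$ remain distinct up to sign on it. Almost every line through the ball has these properties.

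After a further subsequence, the zeros on this line of the $v_j$ with diverging slopes converge in $[-\infty,\infty]$. Choose a segment in the ball avoiding their limits, and parametrize it by $\tau\in[-3,3]$. For some fixed $A$, all units of $\varphi_n-\varphi_0$ are regular on it. By Lemma 1, $\varphi_n\to\varphi_0$ uniformly on $[-2,2]$.

**(a) Removal of the steep units.** Write $\varphi_n=g_n+F_n+G_n$. Here $g_n$ contains a constant and the units of bounded slope. The other two terms are combinations of units $s(v_j)$ with $v_j<0$ on the segment, where $v_j'\to+\infty$ in $F_n$ and $v_j'\to-\infty$ in $G_n$. Let $S_n$ be the larger of the supremum norms of $F_n$ and $G_n$ on $[-2,2]$.

Multiply $F_n$ by the product of its denominators $1+e^{v_j}$, which lies between $1$ and $2^H$. The result is a combination of at most $N=2^H$ exponentials $e^{\alpha\tau}$, with every $\alpha\to+\infty$. It is annihilated by $\prod_\alpha(1-e^{-\alpha/N}\Sigma)$, where $\Sigma$ is the shift by $1/N$. Expanding this product gives $F_n=o(S_n)$ uniformly on $[-2,1]$. Similarly $G_n=o(S_n)$ on $[-1,2]$. Hence
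$$
g_n=\varphi_0+o(1+S_n)\qquad\text{on }[-1,1]. \tag{15}
$$

Choose signs so that $g_n=P_n/D_n$, where $D_n=\prod_{j\le K'}(1+\beta_je^{\alpha_j\tau})$ and $0<\beta_j\le1$. We may assume that the $\alpha_j$ and $\beta_j$ converge. Then $D_n$ converges locally uniformly on $\mathbb C$ to a function $D$ with $D\ge1$ on $\mathbb R$.

The function $P_n$ solves a monic linear differential equation of order $2^{K'}$ with bounded constant coefficients. By compactness of the coefficients and of the normalized initial data, its supremum on any fixed complex disc is at most $C$ times its supremum on $[-1,1]$. Thus (15) gives $|g_n|\le C+o(S_n)$ on $[-2,2]$.

At every point of $[-2,2]$, at least one of $F_n,G_n$ is $o(S_n)$. Since $\varphi_n$ is bounded there, $S_n\le C+o(S_n)$. Hence $S_n$ is bounded, and $g_n\to\varphi_0$ on $[-1,1]$. By Vitali's theorem, $P_n$ converges locally uniformly on $\mathbb C$. Therefore $g_n\to\varphi_0$ locally uniformly off the zeros of $D$.

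**(b) Comparison of residues.** For $\alpha\ne0$, the unit $s(\alpha\tau+c)$ has simple poles with residue $1/\alpha$ on the set
$$
\Pi=\{\tau:\alpha\tau+c\in i\pi(2\mathbb Z+1)\}.
$$
The pole set of each unit of $g_n$ either converges to such a set or leaves every compact set. Integration over small circles shows that the function $\tau\mapsto\operatorname{Res}_\tau\varphi_0$ is a pointwise limit of linear combinations of the indicators of at most $K'$ fixed pole sets. It is therefore itself such a combination.

The same function is a combination, with nonzero coefficients, of the indicators of the $K$ distinct true pole sets. Indicators of distinct pole sets are linearly independent. Indeed, in any finite family, a set with the largest $|\alpha|$ contains the point $(i\pi-c)/\alpha$, which lies in no other set of the family. Hence $K\le K'$, a contradiction. ∎
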